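\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\dur}{\operatorname{dur}}

\begin{document}
\title{\textbf{Limits on macroscopic inhomogeneity in the stochastic homogenization of control problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic homogenization of control problems is known for Lagrangians that depend on a slow variable in a uniformly regular way. We show that in dimension $d\ge2$ ergodicity leaves no room in this hypothesis. For the dynamics $\dot x=u$ and smooth, uniformly convex Lagrangians, the value functions can diverge almost surely if the Lipschitz constant in the slow variable is unbounded, however light its tail. They can also diverge if this constant is bounded and the slow variable oscillates on any prescribed scale $\epsilon\ll\delta\ll1$. We then determine how much mixing restores homogenization. Suppose that the medium mixes at rate $r^{-\gamma}$, the Lipschitz constant has tail $O(k^{-q})$, and the slow dependence is periodic on the scale $\delta=\epsilon^\theta$, $0\le\theta<1$. If the slow variable is time, then all such problems with superlinear cost homogenize if and only if
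\[
\frac1q\Big(d+\frac{d(d-1)}{\gamma}\Big)+\theta\Big(1+\frac d\gamma\Big)<1 .
\]
If the slow variable is position, this condition is still necessary, and we prove that it is sufficient when the Lipschitz constant is bounded and $\theta>0$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how quickly a random Lagrangian may vary in its macroscopic argument before homogenization is lost. Let $d\ge2$, and let $L(\zeta,y,u,\omega)$ be periodic in a \emph{slow variable} $\zeta$ and stationary ergodic in a \emph{fast variable} $y\in\R^d$. Given a horizon $T$, a terminal cost $\psi$ and scales $\epsilon$ and $\delta=\delta(\epsilon)$, consider the value function
\begin{equation}\label{V}
V_\epsilon(t,x,\omega)=\inf_{u\in L^\infty([t,T];\R^d)}\left\{\int_t^T L\Big(\zeta(s),\frac{x(s)}{\epsilon},u(s),\omega\Big)ds+\psi(x(T))\right\},
\end{equation}
where $\dot x(s)=u(s)$ and $x(t)=x$. We treat two choices of slow variable:
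\[
\zeta(s)=\frac s\delta\in\R\quad(\text{\emph{temporal case}}),\qquad
\zeta(s)=\frac{x(s)}\delta\in\R^d\quad(\text{\emph{spatial case}}).
\]
The corresponding Hamilton--Jacobi equation is
\[
-\partial_tV_\epsilon+H\Big(\zeta,\frac x\epsilon,D_xV_\epsilon,\omega\Big)=0,\qquad
H(\zeta,y,p,\omega)=\sup_{u}\{-p\cdot u-L(\zeta,y,u,\omega)\},
\]
with $\zeta=t/\delta$ or $\zeta=x/\delta$. Its Hamiltonian will always be convex and coercive.

For $\delta=1$, \eqref{V} is a macroscopically inhomogeneous control problem. For $\epsilon\ll\delta\ll1$ it is a problem of reiterated homogenization. In both situations one expects to find the limit by freezing $\zeta$, homogenizing in $y$, and then letting $\zeta$ move again. We show that in fact $V_\epsilon$ may have no limit. In the temporal case we find the exact range of mixing rates, tails and scales in which the procedure is valid.

\subsection{Background and earlier results}

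Convex Hamilton--Jacobi equations in stationary ergodic media were homogenized by Souganidis \cite{Sou} and by Rezakhanlou and Tarver \cite{RT}. Lions and Souganidis \cite{LS} allow a macroscopic variable. Van-Brunt \cite{VB} works directly with the control problem, with general state dynamics and arbitrary superlinear growth. His Assumption 4 requires a deterministic Lipschitz constant in time and a deterministic modulus of continuity in the macroscopic position. He observes, using an example of the Lavrentiev phenomenon, that his reduction to bounded controls needs the time regularity to be uniform in the control. We study uniformity in the environment and in $\epsilon$. We keep uniformity in the control, and the obstruction we find occurs at unit speed.

In periodic media, separation of scales justifies homogenizing one scale at a time; see \cite{AB} for elliptic equations and \cite{ABM} for Hamilton--Jacobi equations. Time dependence on the scale $\delta=\epsilon$ belongs to the theory of space-time ergodic media \cite{KV,Sch}. We have not found a treatment of the intermediate scales for random Hamilton--Jacobi equations.

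The counterexamples we know for coercive Hamiltonians give up convexity \cite{Zil,FS,FFZ,Jin}. From Ziliotto \cite{Zil} we take the idea of scattering thin structures of infinitely many types, about one per box of the relevant scale, with larger ones overriding smaller ones. In his example two players exploit structures of two kinds. Here there is a single controller, who exploits a resonance with the slow variable.

Our positive result uses the intrinsic distances of the metric approach \cite{DS,AS}. Lemma \ref{frozen} is a lower tail estimate in the spirit of Kesten \cite{Kes}, proved by the usual multiscale recursion of dependent percolation (see for instance \cite{Szn}). For finite range media without a slow variable, error estimates are given in \cite{ACS}.

\subsection{Outline of the proof}

Measure length and time in units of $\epsilon$. The problem then has size $N=1/\epsilon$, and the slow variable changes on the scale $S=\delta/\epsilon$.

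Our examples are made of \emph{traps}. A trap is a thin circular track of length $\ell$ that carries a wind. The direction of the wind depends only on $\zeta$. If $\zeta$ is frozen, the wind is constant and helps on only half of a lap. If the wind turns at the rate at which the controller goes around, it helps all the time. This requires a Lipschitz constant of order $S/\ell$ in $\zeta$. Since the controller can stay on the track until the terminal time, one trap in a box of size $N$ is enough to change $V_\epsilon$.

Traps of density $N^{-d}$ are compatible with the mixing rate $r^{-\gamma}$ and the tail $k^{-q}$ when
\begin{equation}\label{heur}
(\ell/N)^d\lesssim \ell^{-\gamma}\qquad\text{and}\qquad \ell N^{-d}\lesssim (S/\ell)^{-q}.
\end{equation}
The first condition bounds $\ell$ from above and, for $q>1$, the second bounds it from below. Our threshold is the condition for both to hold.

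On the other side of the threshold there is a length $\ell$ for which both conditions fail. Failure of the first implies that the frozen problem is homogenized from below at scale $\ell$ everywhere in the box. We still cannot freeze time on windows of length $\ell$, because a trajectory may spend a whole window at sites with a large Lipschitz constant. We therefore bisect the windows repeatedly. At each generation we remove from the frozen paths their loops through the sites that vary too fast. Each such site is then charged once per window, however long the trajectory stays there. Failure of the second condition makes the total charge negligible.

\subsection{Assumptions and main results}

Let $\{\varphi_z\}_{z\in\R^d}$ be a jointly measurable, measure preserving, ergodic group on a probability space $(\Omega,\mathcal F,P)$.

\begin{assumption}\label{A1}
$L$ is measurable, continuous in $(\zeta,y,u)$ and $1$-periodic in each coordinate of $\zeta$. Moreover $L(\zeta,y+z,u,\omega)=L(\zeta,y,u,\varphi_z\omega)$.
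\end{assumption}

\begin{assumption}\label{A2}
$L_*(|u|)\le L(\zeta,y,u,\omega)\le L^*(|u|)$, where $L_*,L^*\colon[0,\infty)\to\R$ are nondecreasing, $L_*$ is convex, and $L_*(r)/r\to\infty$ as $r\to\infty$.
\end{assumption}

\begin{assumption}\label{A3}
$\psi$ is bounded and uniformly continuous.
\end{assumption}

These assumptions are in force throughout. The local Lipschitz constant in the slow variable is the stationary field
\[
\Lambda(z)=\sup\left\{\frac{|L(\zeta,y,u)-L(\zeta',y,u)|}{|\zeta-\zeta'|}\;:\;\zeta\ne\zeta',\ y\in z+[0,1]^d,\ u\in\R^d\right\}.
\]
Let $\mathcal F(U)$ be the $\sigma$-algebra generated by the variables $L(\zeta,y,u)$ with $y\in U$. Let $\alpha(r)$ be the supremum of $|P(E_1\cap E_2)-P(E_1)P(E_2)|$ over $E_i\in\mathcal F(U_i)$, where $U_1,U_2$ have diameter at most $r$ and are at distance at least $r$. For $\gamma,q\in(0,\infty]$ we write $L\in\mathcal C(\gamma,q)$ if
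\[
\alpha(r)=O(r^{-\gamma})\quad\text{and}\quad P(\Lambda(0)>k)=O(k^{-q})\qquad\text{as }r,k\to\infty.
\]
Here $\gamma=\infty$ means that $\alpha(r)=0$ for large $r$, and $q=\infty$ means that $\Lambda(0)$ is bounded. Set
\[
q_c=d+\frac{d(d-1)}{\gamma},\qquad \theta_c=\frac{\gamma}{d+\gamma},
\]
with $q_c=d$ and $\theta_c=1$ if $\gamma=\infty$. We will use the identity $q_c\theta_c=d-1+\theta_c$.

All our examples are \emph{model Lagrangians}, by which we mean
\begin{equation}\label{model}
L(\zeta,y,u,\omega)=\tfrac12|u|^2-b(\zeta,y,\omega)\cdot g(u).
\end{equation}
Here $b$ is smooth in $(\zeta,y)$, $|b|\le1$, and each $y$-derivative of $b$ has a deterministic bound. The map $g$ is fixed: $g(u)=\vartheta(u)u$, where $\vartheta$ is smooth and compactly supported, $0\le\vartheta\le1$, and $\vartheta(u)=1$ for $|u|\le3$. We let $\vartheta$ vary so slowly that $\frac12I\le D_u^2L\le\frac32I$.

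We say that $L$ \emph{oscillates} if the following two statements hold for $\psi=0$. First, almost surely, for all $t<T$ and $x\in\R^d$,
\begin{equation}\label{osc}
\liminf_{\epsilon\to0}V_\epsilon(t,x)=-\frac{T-t}{2},\qquad
\limsup_{\epsilon\to0}V_\epsilon(t,x)\ge-\frac{T-t}{8}.
\end{equation}
Second, $V_\epsilon(t,x)$ does not converge in law for any such $(t,x)$.

\begin{theorem}\label{T1}
The following hold in both the temporal and the spatial case.
\begin{enumerate}
\item[(i)] Let $\delta=1$ and let $\lambda\colon(0,\infty)\to(0,\infty)$ be nonincreasing. There is an oscillating model Lagrangian with $\alpha(r)\to0$ and $P(\Lambda(0)>k)\le\lambda(k)$ for all $k>0$.
\item[(ii)] Let $\delta(\epsilon)\to0$ and $\delta(\epsilon)/\epsilon\to\infty$. There is an oscillating model Lagrangian with $\alpha(r)\to0$ and $\Lambda$ bounded.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
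Let $\delta=\epsilon^\theta$ with $0\le\theta<1$. If $q_c/q+\theta/\theta_c\ge1$, then in both cases $\mathcal C(\gamma,q)$ contains an oscillating model Lagrangian.
\end{theorem}

To state the converse we describe the limit. A \emph{path} is a Lipschitz map from a compact interval to $\R^d$. Define the frozen cost
\[
A_\zeta(z,y,h)=\inf\Big\{\int_0^hL(\zeta,\xi,\dot\xi)\,d\tau\;:\;\xi\text{ a path},\ \xi(0)=z,\ \xi(h)=y\Big\}
\]
and the frozen effective Lagrangian and Hamiltonian
\[
\tL(\zeta,v)=\lim_{h\to\infty}\frac{\E A_\zeta(0,hv,h)}h,\qquad
\tH(\zeta,p)=\sup_v\{-p\cdot v-\tL(\zeta,v)\}.
\]
With $\phi$ ranging over smooth periodic functions, put
\[
\overline H(s,p)=\begin{cases}
\tH(s,p)&\text{in the temporal case with }\theta=0,\\
\int_0^1\tH(\zeta,p)\,d\zeta&\text{in the temporal case with }\theta>0,\\
\inf_\phi\max_\zeta\tH(\zeta,p+D\phi(\zeta))&\text{in the spatial case with }\theta>0,\ q=\infty.
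\end{cases}
\]

\begin{theorem}\label{T3}
Let $\delta=\epsilon^\theta$ with $0\le\theta<1$, let $L\in\mathcal C(\gamma,q)$, and suppose that
\begin{equation}\label{sub}
\frac{q_c}{q}+\frac{\theta}{\theta_c}<1.
\end{equation}
In the spatial case suppose also that $q=\infty$ and $\theta>0$. Then almost surely $V_\epsilon$ converges, locally uniformly on $[0,T]\times\R^d$, to
\begin{equation}\label{HL}
\tV(t,x)=\inf_{z\in\R^d}\sup_{p\in\R^d}\Big\{\psi(x+z)-p\cdot z-\int_t^T\overline H(s,p)\,ds\Big\}.
\end{equation}
\end{theorem}

For example, take $\delta=1$ in the temporal case. Then \eqref{HL} is the value function of $\tL$, as in \cite{VB}. A deterministic Lipschitz constant in time can be replaced by a tail $O(k^{-q})$ exactly when $q>d+d(d-1)/\gamma$. For finite range media the condition is $q>d$, and without a mixing rate no tail condition short of boundedness suffices.

Next take $\Lambda$ bounded and $\delta=\sqrt\epsilon$. In both cases, reiterated homogenization holds throughout the class exactly when $\gamma>d$. The examples for $\gamma\le d$ have the product form $b=F(\zeta)\chi(y,\omega)$, with all derivatives bounded.

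\begin{remark}
For $\delta=1$, a model Lagrangian with the dynamics $f(x,u)=u$ satisfies every hypothesis of \cite{VB} except the uniformity in the slow variable in Assumption 4. Our examples therefore also limit any extension of that paper to a class of dynamics containing this one. Theorem \ref{T3} is proved only for $f(x,u)=u$, although it needs neither convexity in $u$ nor polynomial growth. We do not know whether \eqref{sub} is sufficient in the spatial case when $q<\infty$.
\end{remark}

\begin{remark}
In the temporal case with $\delta=1$, periodicity is no restriction. A Lagrangian given on $[0,T]$ extends by reflection with period $2T$, and the length of the period plays no role in the proofs.
\end{remark}

\section{Proof of main results}

We write $N=1/\epsilon$ and $S=S(N)=\delta/\epsilon$. A trajectory $x(\cdot)$ corresponds to the path $\xi(\tau)=Nx(\tau/N)$. Its running cost is
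\[
\frac1N\int_{Nt}^{NT}L(\zeta,\xi,\dot\xi)\,d\tau,\qquad\text{where }\zeta=\tau/S\ \text{ or }\ \zeta=\xi(\tau)/S.
\]
We denote balls by $B(z,r)$ and put $Q(z,r)=z+[-r,r]^d$ and $Q_R=Q(0,R)$. Since $L$ is continuous, the infima over paths below can be taken over countable families of polygonal paths. They are therefore measurable.

\subsection{Construction of the environment}

Theorems \ref{T1} and \ref{T2} come from one construction.

\begin{prop}\label{constr}
Suppose that $S(N)\to\infty$. Let $N_n\uparrow\infty$, and let $k_n$ be positive integers such that $\ell_n=S(N_n)/k_n$ is nondecreasing, $\ell_n\ge1$, and $\ell_n/N_n\to0$. After passing to a subsequence, along which $\ell_n\le2^{-n}N_n$, there is in each of the two cases an oscillating model Lagrangian with
\begin{equation}\label{bounds}
\alpha(r)\le C_0\sum_{n:\,C_0\ell_n>r}\Big(\frac{\ell_n}{N_n}\Big)^d,\qquad
P(\Lambda(0)>k)\le C_0\sum_{n:\,C_0k_n>k}\frac{\ell_n}{N_n^d}
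\end{equation}
for all $r,k>0$. The constant $C_0$ depends only on $d$.
\end{prop}

We build the Lagrangian and prove \eqref{bounds} here. Oscillation is proved in the next subsection.

Choose the subsequence inductively, together with numbers $N_n'\ge N_n$, so that
\begin{equation}\label{sparse}
\ell_n\le2^{-n}N_n,\qquad S(N_n')\ge n\max_{j\le n}S(N_j),\qquad N_{n+1}\ge2^{n+1}nN_n'.
\end{equation}

\medskip\noindent\textbf{A single trap.}
Let $\Gamma(s)=(2\pi)^{-1}(\cos2\pi s,\sin2\pi s,0,\dots,0)$. This is a circle of length one traversed at unit speed. Fix a smooth $1$-periodic function $F$ of $\zeta$, with values in the closed unit ball of $\R^d$, such that
\[
F=\Gamma'\quad\text{in the temporal case},\qquad F\circ\Gamma=\Gamma'\quad\text{in the spatial case}.
\]
The second choice is possible because the circle lies in $(-\frac12,\frac12)^d$.

For $\ell\ge1$, let $\chi_\ell$ be the indicator of the $\frac12$-neighbourhood of the circle $\ell\Gamma$, convolved with a fixed mollifier supported in $B(0,\frac12)$. Then $0\le\chi_\ell\le1$ and $\chi_\ell=1$ on the circle. Its support lies within distance one of the circle, hence in $B(0,2\ell)$. Its derivatives are bounded uniformly in $\ell$.

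Since $\log(7/2)>1$, there is a smooth function $\varrho$ with $\varrho=1$ on $[0,2]$, $\varrho=0$ on $[7,\infty)$ and $-1\le r\varrho'(r)\le0$. Put $\Phi_\ell(y)=\frac12\varrho(|y|/\ell)\,y$. The matrix $D\Phi_\ell(y)$ is symmetric, with eigenvalues $\frac12\varrho(r)$ and $\frac12(\varrho(r)+r\varrho'(r))$ at $r=|y|/\ell$. It equals $\frac12I$ on the support of $\chi_\ell$. Hence, in the operator norm,
\begin{equation}\label{calib}
|\Phi_\ell|\le4\ell,\qquad \|D\Phi_\ell\|\le\tfrac12,\qquad \|\chi_\ell I-D\Phi_\ell\|\le\tfrac12.
\end{equation}

\medskip\noindent\textbf{The random field.}
Let $\Pi_n$, $n\ge1$, be independent Poisson processes on $\R^d$ with intensities $N_n^{-d}$. Translations act ergodically on this family. A point $z\in\Pi_n$ has \emph{type} $n$, and its \emph{halo} is $B(z,8\ell_n)$. Since $\sum_n(\ell_n/N_n)^d<\infty$, almost surely each bounded set meets finitely many halos. We restrict $\Omega$ to this invariant event.

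Retain $z\in\Pi_n$ if its halo meets the halo of no other point of type at least $n$. Let $\Pi_n^*$ be the set of retained points. Their halos, over all types, are pairwise disjoint. Define $L$ by \eqref{model} with
\[
b(\zeta,y)=\sum_{n}\sum_{z\in\Pi_n^*}\chi_{\ell_n}(y-z)\,F(k_n\zeta).
\]
At most one term is nonzero at each $y$, so this is a model Lagrangian.

On a trap of type $n$, the Lipschitz constant of $L$ in $\zeta$ is at most $Ck_n$. The probability that such a trap meets $[0,1]^d$ is at most $C\ell_nN_n^{-d}$. This proves the second bound in \eqref{bounds}.

For the first bound, let $U_1,U_2$ be as in the definition of $\alpha(r)$. Let $b'$ be the field obtained by running the construction with only the types satisfying $50\ell_n\le r$. Its restriction to $U_i$ depends only on points within distance $18r/50<r/2$ of $U_i$. The two restrictions are therefore independent. Moreover $b=b'$ on $U_1\cup U_2$ unless, for some $n$ with $50\ell_n>r$, a point of type $n$ lies within $18\ell_n$ of $U_1\cup U_2$. This event has probability at most $C\sum_{50\ell_n>r}(\ell_n/N_n)^d$, which proves the first bound.

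\subsection{Divergence of the value functions}

\begin{proof}[End of the proof of Proposition \ref{constr}]
Let $\psi=0$. Since $L\ge\frac12|u|^2-|u|\ge-\frac12$, we always have $V_\epsilon(t,x)\ge-\frac12(T-t)$.

\medskip\noindent\textbf{Step 1}: \emph{The scales $N_n$.}
Fix $x_0\in\mathbb Q^d$ and a rational $\eta\in(0,\frac12)$. Let
\[
D_n=\{z\in B(N_nx_0,\eta N_n):\operatorname{dist}(z/\ell_n,\Z^d)\le\eta\}.
\]
For large $n$ we have $|D_n|\ge c\eta^{2d}N_n^d$. The events $\{\Pi_n\cap D_n\neq\emptyset\}$ are thus independent, with probabilities bounded below for large $n$. By the Mecke formula, the expected number of points of $\Pi_n\cap D_n$ that are not retained is at most $C\sum_{j\ge n}(\ell_j/N_j)^d\le C2^{-nd}$. Hence the events $\{\Pi_n^*\cap D_n\ne\emptyset\}$ also have probabilities bounded below for large $n$. By the two Borel--Cantelli lemmas, infinitely many of them occur almost surely.

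Let $z\in\Pi_n^*\cap D_n$ and $N=N_n$, so that $S=k_n\ell_n$. Consider the path $\xi(\tau)=z+\ell_n\Gamma(\tau/\ell_n)$. Along it,
\[
k_n\zeta=\tau/\ell_n\quad\text{(temporal case)},\qquad k_n\zeta=z/\ell_n+\Gamma(\tau/\ell_n)\quad\text{(spatial case)}.
\]
In both cases $|b-\dot\xi|\le C\eta$ and $|\dot\xi|=1$, so $L\le-\frac12+C\eta$. If $|x-x_0|\le\eta$ and $n$ is large, a path starting at $Nx$ can join $\xi$ after time $3\eta N$ with speed at most one. Therefore, when $3\eta<T-t$,
\begin{equation}\label{res}
V_{1/N_n}(t,x)\le-\tfrac12(T-t)+C\eta,
\end{equation}
where $C$ depends only on $d$ and $T$. Varying $x_0$ and $\eta$ gives the first half of \eqref{osc}.

\medskip\noindent\textbf{Step 2}: \emph{The scales $N_n'$.}
Now let $N=N_n'$ and $S=S(N_n')$. By \eqref{sparse}, the probability that a halo of type greater than $n$ meets $B(0,nN)$ is at most
\[
C\sum_{j>n}\Big(\frac{nN_n'+\ell_j}{N_j}\Big)^d\le C2^{-nd}.
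\]
Almost surely this happens for only finitely many $n$. For the remaining $n$ define
\[
\phi(\zeta,y)=\sum_{j\le n}\sum_{z\in\Pi_j^*}F(k_j\zeta)\cdot\Phi_{\ell_j}(y-z).
\]
The terms have disjoint supports in $y$. By \eqref{calib} and \eqref{sparse}, for $y\in B(0,nN)$,
\[
|\phi|\le4\ell_n,\qquad |D_y\phi|\le\tfrac12,\qquad|b-D_y\phi|\le\tfrac12,\qquad|D_\zeta\phi|\le C\max_{j\le n}k_j\ell_j\le\frac{CS}{n}.
\]
It follows that, for such $y$ and all $u$,
\begin{equation}\label{subsol}
L(\zeta,y,u)+D_y\phi(\zeta,y)\cdot u\ge-\tfrac18.
\end{equation}
Indeed, the left side is at least $\frac12|u|^2-\frac12|u|$ if $|u|\le3$, and at least $\frac12|u|^2-\frac32|u|\ge0$ otherwise.

The control $u=0$ costs nothing, and $L\ge|u|-2$. In computing $V_{1/N}(t,x)$ we may thus restrict to paths of length at most $2TN$. These stay in $B(0,nN)$ once $n>|x|+2T$. Along such a path, $|\dot\zeta|\le(1+|\dot\xi|)/S$ and
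\[
D_y\phi\cdot\dot\xi=\frac{d}{d\tau}\phi(\zeta,\xi)-D_\zeta\phi\cdot\dot\zeta.
\]
Integrating \eqref{subsol} gives
\begin{equation}\label{nonres}
V_{1/N_n'}(t,x)\ge-\tfrac18(T-t)-\frac{8\ell_n}{N_n'}-\frac{CT}{n}.
\end{equation}
This proves the second half of \eqref{osc}.

Finally, by \eqref{nonres} a limit law of $V_\epsilon(t,x)$ would be supported in $[-\frac18(T-t),\infty)$. By \eqref{res} with $\eta$ small, it would give positive mass to $(-\infty,-\frac14(T-t)]$. So there is no limit law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For (i), take $k_n=n$ and $\ell_n=N_n/n$. Since $d\ge2$, we can let $N_n$ grow so fast that $1\le\ell_n\uparrow\infty$ and $C_0N_n^{1-d}\le2^{-n}\lambda(C_0n)$. Passing to a subsequence only removes terms from the sums in \eqref{bounds}. Thus
\[
P(\Lambda(0)>k)\le\sum_{n:\,C_0n>k}2^{-n}\lambda(C_0n)\le\lambda(k).
\]
For (ii), take $k_n=1$ and choose $N_n$ so that $1\le\ell_n=S(N_n)\uparrow\infty$. Then $\ell_n/N_n=\delta(1/N_n)\to0$ and $\Lambda\le C_0$. In both parts, the bound on $\alpha(r)$ is the tail of a convergent series.
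\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Suppose first that $\theta\ge\theta_c$, so that $\gamma<\infty$ and $d\theta\ge\gamma(1-\theta)$. Take $N_n=2^n$, $k_n=1$ and $\ell_n=N_n^{1-\theta}$. Then $\Lambda$ is bounded and $(\ell_n/N_n)^d\le\ell_n^{-\gamma}$. Summing a geometric series in \eqref{bounds} gives $\alpha(r)=O(r^{-\gamma})$.

Suppose next that $\theta<\theta_c$. The hypothesis then reads $q(\theta_c-\theta)\le d-1+\theta_c$. Define $N_n$ by $k_n=2^n=N_n^{\theta_c-\theta}$, so that $\ell_n=N_n^{1-\theta_c}$. Then
\[
\ell_nN_n^{-d}=N_n^{-(d-1+\theta_c)}\le k_n^{-q},
\]
which gives the required tail. If $\gamma<\infty$, then $(\ell_n/N_n)^d=\ell_n^{-\gamma}$, which gives the required mixing rate. If $\gamma=\infty$, then $\ell_n=1$ and the field has finite range of dependence.
\end{proof}

\subsection{Subadditive ergodic theorem and effective Lagrangian}

We turn to Theorem \ref{T3}, beginning with some standard facts. For fixed $\zeta$ and $v$,
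\begin{equation}\label{king}
h^{-1}A_\zeta(0,hv,h)\to\tL(\zeta,v)\qquad\text{almost surely and in }L^1.
\end{equation}
We recall why our assumptions suffice. The left side lies between $L_*(|v|)$ and $L^*(|v|)$. Kingman's theorem gives a limit $X$ along the integers, and appending a segment of velocity $v$ extends this to real $h$. Appending a segment of duration one at each end shows that $X\le X\circ\varphi_y$ almost surely, for every $y$. The two sides have the same law, so they are equal, and $X$ is constant by ergodicity.

Concatenation of paths shows that $\tL(\zeta,\cdot)$ is convex. Also $L_*(|v|)\le\tL(\zeta,v)\le L^*(|v|)$. Consequently $\tH$ is convex, locally bounded and superlinear in $p$, uniformly in $\zeta$. Both functions are Borel in $\zeta$, and both are Lipschitz in $\zeta$ if $\Lambda$ is bounded.

If $X$ is a bounded random variable, then almost surely $X(\varphi_{N\cdot}\,\omega)\to\E X$ weakly in $L^2_{\rm loc}(\R^d)$ \cite[Chapter 7]{JKO}. Weak convergence is uniform on compact families of test functions. Hence almost surely, for all $\eta,K>0$,
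\begin{equation}\label{erg}
\sup_{|y|\le KN}\left|\frac1{|B(0,\eta N)|}\int_{B(0,\eta N)}X(\varphi_{y+w}\omega)\,dw-\E X\right|\to0\qquad\text{as }N\to\infty.
\end{equation}

\subsection{Technical lemmas}

Given $p\in\R^d$ and $\mu\in\R$, define the \emph{reduced action} of a path by
\[
\cA_{\zeta,\mu}(\xi)=\int\big(L(\zeta,\xi,\dot\xi)+p\cdot\dot\xi+\mu\big)\,d\tau.
\]
The following two lemmas are proved in Section \ref{tech}. The first is the only place where mixing is used.

\begin{lemma}\label{frozen}
Suppose that $\alpha(r)=O(r^{-\gamma})$ with $0<\gamma<\infty$. Fix $\zeta$, $p$, $\mu>\tH(\zeta,p)$ and $a>d/(d+\gamma)$. Almost surely, for all large $R$, every path $\xi$ in $Q_R$ satisfies $\cA_{\zeta,\mu}(\xi)\ge-R^a$.
\end{lemma}

The second is deterministic. It passes from frozen time to running time.

\begin{lemma}\label{unfreeze}
Consider the temporal case. Let $R\in\mathbb N$, $S>0$, $W\ge0$, $\eta\in(0,1)$ and $\bar q\ge2$. Let $I$ be a compact interval of length $\ell$ and let $G\subset I$ be measurable. Suppose that $\cA_{\tau/S,\mu}\ge-W$ on all paths in $Q_R$, for every $\tau\in G$. Then every path $\xi\colon I\to Q_R$ satisfies
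\begin{multline*}
\int_I\big(L(\tau/S,\xi,\dot\xi)+p\cdot\dot\xi+\mu\big)\,d\tau\\
\ge-W-4\eta\ell-C|I\setminus G|-C\Big(\frac{\ell}{\eta S}\Big)^{\bar q}\sum_{z\in\Z^d\cap Q_R}\Lambda(z)^{\bar q}.
\end{multline*}
The constant $C$ depends only on $d$, $L_*$, $L^*$ and an upper bound for $|p|+|\mu|$.
\end{lemma}

\subsection{Convergence of the value functions}

If $\gamma=\infty$, we replace it by a finite value for which \eqref{sub} still holds. We show that, on one event of probability one,
\[
V_\epsilon(t_\epsilon,x_\epsilon)\to\tV(t,x)\qquad\text{whenever }\epsilon\to0\text{ and }(t_\epsilon,x_\epsilon)\to(t,x).
\]
This implies locally uniform convergence. The auxiliary parameters are taken rational, so that only countably many null sets are discarded. Write $\mathcal H(p)=\int_t^T\overline H(s,p)\,ds$.

Choose trajectories that are optimal for $V_\epsilon(t_\epsilon,x_\epsilon)$ up to $\epsilon$, and let $\xi_\epsilon$ be the corresponding paths. We have $L\ge|u|-C$, and $\psi$ is bounded. Comparison with $u=0$ shows that these paths have length $O(N)$. They lie in $Q_R$ with $R=\lceil KN\rceil$, for some $K$. For the lower bound it suffices to prove that
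\begin{equation}\label{LB}
\liminf_{\epsilon\to0}\frac1N\int_{Nt_\epsilon}^{NT}\big(L(\zeta,\xi_\epsilon,\dot\xi_\epsilon)+p\cdot\dot\xi_\epsilon\big)\,d\tau\ge-\mathcal H(p)\qquad\text{for all }p\in\mathbb Q^d.
\end{equation}
Indeed, take any subsequence along which the displacement of the trajectory converges to some $z$. Along it, \eqref{LB} and the continuity of $\mathcal H$ give
\[
\liminf V_\epsilon(t_\epsilon,x_\epsilon)\ge\psi(x+z)+\sup_p\{-p\cdot z-\mathcal H(p)\}\ge\tV(t,x).
\]
For the upper bound we may assume $t<T$, since the control $u=0$ handles $t=T$.

\begin{proof}[Proof of Theorem \ref{T3} in the temporal case]
\textbf{Step 1}: \emph{Choice of the window.}
Choose a finite $\bar q<q$ for which \eqref{sub} still holds. Then $\bar q>q_c\ge2$ and $\E\Lambda(0)^{\bar q}<\infty$. By the ergodic theorem, almost surely
\[
\sum_{z\in\Z^d\cap Q_R}\Lambda(z)^{\bar q}=O(R^d).
\]
Condition \eqref{sub} for $\bar q$ says that $d-1+\theta_c<\bar q(\theta_c-\theta)$. Equivalently, we can find $a$ and $\beta$ with
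\[
\frac d{d+\gamma}=1-\theta_c<a<\beta<\frac{\bar q(1-\theta)-d}{\bar q-1}.
\]
The last fraction is smaller than $1-\theta$. With $\ell=N^\beta$ and $S=N^{1-\theta}$ we obtain
\begin{equation}\label{window}
R^a=o(\ell),\qquad \ell=o(S),\qquad(\ell/S)^{\bar q}R^d=o(\ell).
\end{equation}

\medskip\noindent\textbf{Step 2}: \emph{Lower bound.}
Fix $p$ and $\eta\in(0,1)$. By Lusin's theorem there is a closed $1$-periodic set $E$, with $|[0,1]\setminus E|\le\eta$, on which $\tH(\cdot,p)$ is uniformly continuous. Let
\[
E_R=\{s\in E:\ \cA_{s,\tH(s,p)+\eta}\ge-R^a\text{ on all paths in }Q_R\}.
\]
By Lemma \ref{frozen} and Fubini's theorem, almost surely almost every $s\in E$ belongs to $E_R$ for all large $R$. Thus $|[0,1]\setminus E_R|\le2\eta$ for large $R$.

Divide $[Nt_\epsilon,NT]$ into intervals $I$ of length $\ell$ and a shorter remainder. The remainder contributes at least $-C\ell$ to the integral in \eqref{LB}. On each $I$ apply Lemma \ref{unfreeze} with
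\[
G=\{\tau\in I:\tau/S\in E_R\},\qquad W=R^a,\qquad\mu=\eta+\sup_{\tau\in G}\tH(\tau/S,p),
\]
taking $\mu=0$ if $G$ is empty. These numbers $\mu$ are uniformly bounded. Since $\ell=o(S)$, for large $N$ we have $\mu\le\tH(\tau/S,p)+2\eta$ on $G$. By \eqref{window}, uniformly in $I$,
\[
\int_I\big(L(\tau/S,\xi_\epsilon,\dot\xi_\epsilon)+p\cdot\dot\xi_\epsilon+\tH(\tau/S,p)\big)\,d\tau\ge-6\eta\ell-C|I\setminus G|-o(\ell).
\]
The sets $I\setminus G$ have total measure at most $2\eta(NT+S)\le C\eta N$. Also $N^{-1}\int_{Nt_\epsilon}^{NT}\tH(\tau/S,p)\,d\tau\to\mathcal H(p)$. The constants $C$ do not depend on $\eta$. Summing over $I$, and letting $N\to\infty$ and then $\eta\to0$, proves \eqref{LB}.

\medskip\noindent\textbf{Step 3}: \emph{An effective control.}
Let $\nu$ be the measure on $\R/\Z$ given by the image of Lebesgue measure on $[t,T]$ if $\theta=0$, and by $T-t$ times Lebesgue measure if $\theta>0$. For every bounded measurable periodic function $f$ we have $\int_{t_\epsilon}^Tf(s/\delta)\,ds\to\int f\,d\nu$. In particular $\mathcal H(p)=\int\tH(s,p)\,d\nu(s)$.

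Fix $z\in\R^d$. Since $\mathcal H$ is superlinear, $-p\cdot z-\mathcal H(p)$ attains its maximum at some $p$, and $-z\in\partial\mathcal H(p)$. A subgradient of a finite integral of finite convex functions on $\R^d$ is the integral of a measurable selection of their subgradients \cite{IL}. So there is a bounded measurable $v$ with $-v(s)\in\partial_p\tH(s,p)$ for $\nu$-almost every $s$, and
\begin{equation}\label{dual}
\int v\,d\nu=z,\qquad\int\tL(s,v(s))\,d\nu=-p\cdot z-\mathcal H(p).
\end{equation}
Let $0<\eta<T-t$. By bounded convergence we can replace $v$ by a periodic dyadic step function with rational values, bounded independently of $\eta$, for which both identities hold up to an error $\eta$.

Let $A_s^j$ be defined like $A_s$, with $L(s,\cdot)$ replaced by the supremum of $L(s',\cdot)$ over $s'$ in the half-open dyadic interval of length $2^{-j}$ containing $s$. Continuity of $L$ gives $A_s^j\downarrow A_s$ as $j\to\infty$. Put $X_s=h^{-1}A^j_s(0,hv(s),h)$. By bounded convergence we can choose first $h\in\mathbb N$ and then $j$ so that
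\[
\int\E X_s\,d\nu(s)\le\int\tL(s,v(s))\,d\nu+\eta,
\]
and so that $v$ is constant on the dyadic intervals of generation $j$. There are then only finitely many distinct variables $X_s$, and they are bounded independently of $\eta$.

\medskip\noindent\textbf{Step 4}: \emph{Upper bound.}
Let $y(\tau)=Nx_\epsilon+\int_{Nt_\epsilon}^\tau v(\tau'/S)\,d\tau'$. For each $w\in B(0,\eta N)$ we build a competitor. It joins the path $y+w$ after time $\eta N$ along a straight line, at a cost of at most $C\eta N$.

Divide the remaining time into blocks $[\tau_i,\tau_i+h]$. Call a block regular if it is complete and $\tau/S$ stays in one dyadic interval of generation $j$ on it. On a regular block, join the endpoints of $y+w$ by an almost optimal path for $A^j_{\tau_i/S}$. On the other blocks, whose total length is $O(N/S)=o(N)$, follow $y+w$. This gives
\[
V_\epsilon(t_\epsilon,x_\epsilon)\le\frac hN\sum_{i\text{ regular}}X_{\tau_i/S}(\varphi_{y(\tau_i)+w}\omega)+\sup_{|z'-z|\le3\eta}\psi(x+z')+C\eta+o(1).
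\]
Average over $w$ and apply \eqref{erg}. The first term on the right becomes at most $\int\E X_s\,d\nu+C\eta+o(1)$. Letting $\eta\to0$ and using \eqref{dual}, we find
\[
\limsup_{\epsilon\to0}V_\epsilon(t_\epsilon,x_\epsilon)\le\psi(x+z)+\max_p\{-p\cdot z-\mathcal H(p)\}.
\]
Taking the infimum over $z$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} in the spatial case]
Now $\Lambda$ is bounded and $0<\theta<\theta_c$. The function $\tL$ is continuous, periodic in $\zeta$, and convex and superlinear in $v$. We use the following fact from periodic homogenization \cite{LPV,Tran}. The limit
\[
\overline L(v)=\lim_{h\to\infty}\frac1h\inf\Big\{\int_0^h\tL(\xi,\dot\xi)\,d\tau:\ \xi(0)=0,\ \xi(h)=hv\Big\}
\]
exists and is convex, and $\overline H(p)=\sup_v\{-p\cdot v-\overline L(v)\}$. In particular
\begin{equation}\label{HL2}
\tV(t,x)=\inf_{v\in\mathbb Q^d}\{\psi(x+(T-t)v)+(T-t)\overline L(v)\}.
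\end{equation}

\noindent\textbf{Step 1}: \emph{Lower bound.}
Choose $a$ with $d/(d+\gamma)<a<1-\theta$. Fix $p$ and $\eta>0$, and a smooth periodic $\phi$ with $\tH(\zeta,p+D\phi(\zeta))<\overline H(p)+\eta$ for all $\zeta$. Take a finite $\sigma$-net of $\R^d/\Z^d$. At each point $\zeta$ of the net, apply Lemma \ref{frozen} with $p+D\phi(\zeta)$ in place of $p$ and with $\mu=\overline H(p)+\eta$.

Cut $\xi=\xi_\epsilon$ into at most $CN/(\sigma S)$ pieces of length at most $\sigma S$. On each piece, $\xi/S$ stays within $2\sigma$ of one point of the net. Freezing the slow variable at that point gives
\[
\int\big(L(\xi/S,\xi,\dot\xi)+(p+D\phi(\xi/S))\cdot\dot\xi+\overline H(p)+\eta\big)\,d\tau\ge-C_\phi\,\sigma N-\frac{CN}{\sigma S}R^a.
\]
Here $R^a=o(S)$ and $\int D\phi(\xi/S)\cdot\dot\xi\,d\tau=O(S)=o(N)$. Letting $N\to\infty$, $\sigma\to0$ and $\eta\to0$, in this order, proves \eqref{LB}.

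\medskip\noindent\textbf{Step 2}: \emph{Upper bound.}
Fix $v\in\mathbb Q^d$ and a small $\eta>0$. Choose $h_0$ with $h_0v\in\Z^d$, and a polygonal path $\xi_0$ from $0$ to $h_0v$ of duration $h_0$, whose mean $\tL$-cost is at most $\overline L(v)+\eta$. Extend it by $\xi_0(\tau+h_0)=\xi_0(\tau)+h_0v$. Let
\[
y(\tau)=y_0+S\xi_0\big((\tau-Nt_\epsilon)/S\big),
\]
where $y_0$ is a point of $S\Z^d$ nearest to $Nx_\epsilon$. Define
\[
Y_h=\max_{\zeta,v'}\big|h^{-1}A_\zeta(0,hv',h)-\tL(\zeta,v')\big|,
\]
where $\zeta$ runs over a fixed finite $\eta$-net of $\R^d/\Z^d$ and $v'$ over the velocities of $\xi_0$. By \eqref{king}, $\E Y_h\to0$ as $h\to\infty$.

We use only the shifts $w\in B(0,\eta N)$ that lie within $\eta S$ of $S\Z^d$. For large $N$ they fill at least a fraction $c\eta^d$ of the ball. As before, join $y+w$ after time $\eta N$ and divide the remaining time into blocks of length $h$. Follow $y+w$ on the incomplete block and on the blocks containing a corner of $y$. These cost $o(N)$ in total.

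On any other block $[\tau_i,\tau_i+h]$, use an almost optimal path for $A_\zeta$, where $\zeta$ is a point of the net nearest to $y(\tau_i)/S$. This path has length $O(h)=o(S)$, so its slow variable stays within $3\eta$ of $\zeta$ modulo $\Z^d$. Since $\Lambda$ is bounded, its cost is at most
\[
\int_{\tau_i}^{\tau_i+h}\tL(y/S,\dot y)\,d\tau+C\eta h+hY_h(\varphi_{y(\tau_i)+w}\omega).
\]
Sum over the blocks and average over the allowed $w$. Because $Y_h\ge0$, its average over these shifts is at most $C\eta^{-d}$ times its average over the whole ball. By \eqref{erg},
\[
\limsup_{\epsilon\to0}V_\epsilon(t_\epsilon,x_\epsilon)\le(T-t)\overline L(v)+\sup_{|z|\le2\eta}\psi(x+(T-t)v+z)+C\eta+C\eta^{-d}\,\E Y_h.
\]
Let $h\to\infty$ and then $\eta\to0$, and use \eqref{HL2}.
\end{proof}

\section{Proof of technical lemmas}\label{tech}

\subsection{A uniform lower bound for the frozen problem}

\begin{proof}[Proof of Lemma \ref{frozen}]
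We omit $\zeta$ from the notation. For a path $\xi$, write $\len\xi$ for its length, $\dur\xi$ for its duration, and $\Delta\xi$ for the difference of its endpoints. Fix $\mu'$ with $\tH(p)<\mu'<\mu$.

\medskip\noindent\textbf{Step 1}: \emph{Loops.}
Almost surely every closed path has $\cA_{\mu'}\ge0$. Otherwise we could travel from the origin to a negative loop, repeat it many times, and return. By \eqref{king} this would give $\tL(0)\le-\mu'$, whereas $-\tL(0)\le\tH(p)<\mu'$. Closing an arbitrary path by a segment of unit speed, we obtain
\begin{equation}\label{loop}
\cA_{\mu'}(\xi)\ge-C|\Delta\xi|.
\end{equation}
Since $L+p\cdot u-|u|$ is bounded below, there is $\kappa\in(0,1)$ such that $\kappa(L+p\cdot u+\mu'-1-|u|)+\mu-\mu'\ge0$ everywhere. Integrating gives
\begin{equation}\label{slack}
\cA_\mu(\xi)\ge(1-\kappa)\cA_{\mu'}(\xi)+\kappa(\dur\xi+\len\xi).
\end{equation}

For $\kappa'\in[0,\kappa]$, call $z\in r\Z^d$ \emph{$(r,\kappa')$-bad} if some path in $Q(z,2r)$ from $Q(z,r)$ to $\partial Q(z,2r)$ has $\cA_\mu(\xi)<\kappa'\len\xi$. This event belongs to $\mathcal F(Q(z,2r))$, and its probability does not depend on $z$.

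\medskip\noindent\textbf{Step 2}: \emph{The probability of being $(r,\kappa/2)$-bad tends to zero as $r\to\infty$.}
A path witnessing that $0$ is bad has length at least $r$. By \eqref{loop} and \eqref{slack}, it has $\dur\xi\le Cr$ and $\cA_{\mu'}(\xi)<-\kappa r/2$.

Extend it by segments of speed at most one and total duration at most $C\sigma r$, so that its endpoints lie in $\sigma r\Z^d$ and its duration is a positive multiple of $\sigma r$. For a small fixed $\sigma$, the extended path has $\cA_{\mu'}<-\kappa r/4$. Hence, for one of finitely many triples $(z,y,h)$ that do not depend on $r$,
\[
r^{-1}A(rz,ry,rh)+p\cdot(y-z)+\mu'h<-\kappa/4.
\]
Put $v=(y-z)/h$. By stationarity and \eqref{king}, the left side converges in probability to $h(\tL(v)+p\cdot v+\mu')\ge0$. This proves Step 2.

\medskip\noindent\textbf{Step 3}: \emph{One cluster of bad sites.}
There is a constant $C_2$, independent of $r$ and $\kappa'\in[0,\kappa]$, with the following property. Suppose that the $(r,\kappa')$-bad sites $z$ for which $Q(z,r)$ meets a set $U$ are all within $8\sqrt d\,r$ of each other. Then every path in $U$ satisfies
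\begin{equation}\label{cluster}
\cA_\mu(\xi)-\kappa'\len\xi\ge-C_2r.
\end{equation}

To see this, choose $z\in r\Z^d$ such that the path starts in $Q(z,r)$, follow the path until it first reaches $\partial Q(z,2r)$, and repeat. This produces finitely many pieces, the last of which may be incomplete. Merge all pieces from the first one with a bad $z$ through the last one with a bad $z$. The merged piece and the incomplete piece have $|\Delta\xi|\le Cr$. By \eqref{loop} and \eqref{slack}, each contributes at least $-Cr$ to the left side of \eqref{cluster}. Every other piece contributes a nonnegative amount.

\medskip\noindent\textbf{Step 4}: \emph{Recursion.}
Fix an integer $M\ge\max\{2,4C_2/\kappa\}$. With $r_0$ to be chosen, put
\[
M_j=2^jM,\qquad r_{j+1}=M_jr_j,\qquad\kappa_0=\kappa/2,\qquad\kappa_{j+1}=\kappa_j-C_2/M_j.
\]
All $\kappa_j$ are nonnegative. Let $\pi_j$ be the probability of being $(r_j,\kappa_j)$-bad.

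If the hypothesis of Step 3 holds for $(r_j,\kappa_j)$ and $U=Q(0,2r_{j+1})$, then every path in $U$ of length at least $r_{j+1}$ has
\[
\cA_\mu(\xi)-\kappa_{j+1}\len\xi\ge-C_2r_j+\frac{C_2}{M_j}r_{j+1}=0.
\]
So if $0$ is $(r_{j+1},\kappa_{j+1})$-bad, then two among $CM_j^d$ sites are $(r_j,\kappa_j)$-bad and more than $8\sqrt d\,r_j$ apart. Their cubes $Q(\cdot,2r_j)$ have diameter $4\sqrt d\,r_j$ and are at least this far apart. Therefore, for $r_0\ge1$,
\begin{equation}\label{rec}
\pi_{j+1}\le C_3M_j^{2d}(\pi_j^2+r_j^{-\gamma}).
\end{equation}

Let $0<\gamma'<\gamma$ and $\rho_j=r_j/r_0$. The sequence $\rho_j$ does not depend on $r_0$ and grows faster than every power of $M_j$. We can thus choose first $c>0$ and then $r_0$ so that, for all $j\ge0$,
\[
c\,C_3M_j^{2d+\gamma'}\rho_j^{-\gamma'}\le\tfrac12,\qquad
C_3M_j^{2d+\gamma'}\rho_j^{\gamma'-\gamma}r_0^{-\gamma}\le\tfrac c2.
\]
By Step 2 we may enlarge $r_0$ so that $\pi_0\le c$. Induction in \eqref{rec} now gives $\pi_j\le c\rho_j^{-\gamma'}$ for all $j$.

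\medskip\noindent\textbf{Step 5}: \emph{Conclusion.}
Choose $a'$ with $d/(d+\gamma)<a'<\min\{a,1\}$, and take $\gamma'$ in Step 4 so that $a'>d/(d+\gamma')$. The probability that $Q(z,r_j)$ meets $Q(0,r_j^{1/a'})$ for some $(r_j,\kappa_j)$-bad $z$ is at most $Cr_j^{d/a'-d-\gamma'}$. This is summable in $j$, so almost surely there is no such $z$ for large $j$.

Given a large $R$, let $j$ be the least index with $r_j\ge R^{a'}$. Then $r_j\le M_{j-1}R^{a'}=R^{a'+o(1)}$. By \eqref{cluster}, every path in $Q_R$ has $\cA_\mu\ge-C_2r_j\ge-R^a$.
\end{proof}

\subsection{From frozen time to running time}

\begin{proof}[Proof of Lemma \ref{unfreeze}]
We may assume that $\Lambda(z)<\infty$ for all $z\in\Z^d\cap Q_R$. For $i\ge0$ put
\[
\eta_i=2^{-i/2}\eta,\qquad\mu_i=\mu+\sum_{j<i}\eta_j\le\mu+4\eta.
\]
For $z\in\Z^d\cap Q_R$, call the cube $z+[0,1]^d$ \emph{$i$-fast} if $\Lambda(z)2^{-i}\ell/S>\eta_i$. Let $n_i$ be the number of $i$-fast cubes. With $X_z=\Lambda(z)\ell/(\eta S)$, the condition reads $2^i<X_z^2$. Hence $n_i=0$ for large $i$, and
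\begin{equation}\label{count}
\sum_{i\ge0}2^in_i\le2\sum_zX_z^2\,1_{\{X_z>1\}}\le2\sum_zX_z^{\bar q}.
\end{equation}

For $\tau\in G$ and $z,y\in Q_R$, let $m_{\tau,i}(z,y)$ be the infimum of $\cA_{\tau/S,\mu_i}$ over paths in $Q_R$ from $z$ to $y$, of any duration. This function satisfies the triangle inequality and is at least $-W$. Every closed path in $Q_R$ has nonnegative reduced action, since otherwise repeating it would violate this bound. Using segments of unit speed in both directions, we deduce that
\begin{equation}\label{mLip}
|m_{\tau,i}(z,y)|\le C_1|y-z|,\qquad C_1=|L^*(1)|+|p|+|\mu|+4.
\end{equation}

\noindent\textbf{Step 1}: \emph{If $\tau,\tau'\in G$ and $|\tau-\tau'|\le2^{-i}\ell$, then}
\begin{equation}\label{compare}
m_{\tau,i}\le m_{\tau',i+1}+2\sqrt d\,C_1n_i.
\end{equation}
Take any path in $Q_R$. Follow it until it first meets an $i$-fast cube, and skip to its last visit to that cube. Continue in the same way with the $i$-fast cubes not yet used. There are at most $n_i$ skipped pieces, and the endpoints of each are within $\sqrt d$ of each other. By \eqref{mLip}, the value of $m_{\tau,i}$ between these endpoints exceeds the action $\cA_{\tau'/S,\mu_{i+1}}$ of the piece by at most $2\sqrt d\,C_1$.

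The other pieces avoid the $i$-fast cubes, except at their endpoints. On them $L(\tau/S,\cdot)\le L(\tau'/S,\cdot)+\eta_i$, so $\cA_{\tau/S,\mu_i}\le\cA_{\tau'/S,\mu_{i+1}}$. Adding the pieces with the triangle inequality and minimizing over the path proves \eqref{compare}.

\medskip\noindent\textbf{Step 2}: \emph{Bisection.}
Let $J=[\tau_-,\tau_+]$ be a dyadic subinterval of $I$ of length $2^{-i}\ell$. If $J$ meets $G$, choose $\tau_J\in J\cap G$. Define
\[
m_J=\begin{cases}m_{\tau_J,i}(\xi(\tau_-),\xi(\tau_+))&\text{if }J\cap G\ne\emptyset,\\
C_1|\xi(\tau_+)-\xi(\tau_-)|&\text{if }J\cap G=\emptyset.\end{cases}
\]
If $J'$ and $J''$ are the halves of $J$, then
\[
m_J\le m_{J'}+m_{J''}+4\sqrt d\,C_1n_i.
\]
When $J$ misses $G$, this follows from the Euclidean triangle inequality. Otherwise, use the triangle inequality for $m_{\tau_J,i}$. Then apply \eqref{compare} to each half that meets $G$, and \eqref{mLip} to each half that does not.

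In either case of the definition we have $m_I\ge-W$. Iterating down to generation $k$ gives
\begin{equation}\label{tele}
-W\le\sum_{|J|=2^{-k}\ell}m_J+4\sqrt d\,C_1\sum_{i<k}2^in_i.
\end{equation}

\noindent\textbf{Step 3}: \emph{The last generation.}
Choose $k$ with $n_k=0$, and let $|J|=2^{-k}\ell$. If $J$ meets $G$, we use $\xi$ itself as a competitor for $m_J$. No cube is $k$-fast, so
\[
m_J\le\int_J\big(L(\tau/S,\xi,\dot\xi)+p\cdot\dot\xi+\mu_{k+1}\big)\,d\tau.
\]
If $J$ misses $G$, the superlinearity of $L_*$ gives
\[
m_J\le C_1\int_J|\dot\xi|\,d\tau\le\int_J\big(L(\tau/S,\xi,\dot\xi)+p\cdot\dot\xi+\mu\big)\,d\tau+C|J|.
\]
The intervals of the second kind have total length at most $|I\setminus G|$, and $\mu_{k+1}\le\mu+4\eta$. Substituting these bounds and \eqref{count} into \eqref{tele} proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} G. Allaire and M. Briane, Multiscale convergence and reiterated homogenisation, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 126 (1996), 297--342.
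\bibitem{ABM} O. Alvarez, M. Bardi and C. Marchi, Multiscale problems and homogenization for second-order Hamilton--Jacobi equations, \emph{J. Differential Equations} 243 (2007), 349--387.
\bibitem{ACS} S. N. Armstrong, P. Cardaliaguet and P. E. Souganidis, Error estimates and convergence rates for the stochastic homogenization of Hamilton--Jacobi equations, \emph{J. Amer. Math. Soc.} 27 (2014), 479--540.
\bibitem{AS} S. N. Armstrong and P. E. Souganidis, Stochastic homogenization of level-set convex Hamilton--Jacobi equations, \emph{Int. Math. Res. Not.} (2013), 3420--3449.
\bibitem{DS} A. Davini and A. Siconolfi, Metric techniques for convex stationary ergodic Hamiltonians, \emph{Calc. Var. Partial Differential Equations} 40 (2011), 391--421.
\bibitem{FFZ} W. M. Feldman, J.-B. Fermanian and B. Ziliotto, An example of failure of stochastic homogenization for viscous Hamilton--Jacobi equations without convexity, arXiv:1905.07295.
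\bibitem{FS} W. M. Feldman and P. E. Souganidis, Homogenization and non-homogenization of certain non-convex Hamilton--Jacobi equations, \emph{J. Math. Pures Appl.} 108 (2017), 751--782.
\bibitem{IL} A. D. Ioffe and V. L. Levin, Subdifferentials of convex functions, \emph{Trans. Moscow Math. Soc.} 26 (1972), 1--72.
\bibitem{JKO} V. V. Jikov, S. M. Kozlov and O. A. Oleinik, \emph{Homogenization of Differential Operators and Integral Functionals}, Springer, 1994.
\bibitem{Jin} G. Jin, Adding viscosity can destroy stochastic homogenization of quasiconvex Hamilton--Jacobi equations, arXiv:2612.01450.
\bibitem{Kes} H. Kesten, Aspects of first passage percolation, \emph{Lecture Notes in Math.} 1180, Springer, 1986, 125--264.
\bibitem{KV} E. Kosygina and S. R. S. Varadhan, Homogenization of Hamilton--Jacobi--Bellman equations with respect to time-space shifts in a stationary ergodic medium, \emph{Comm. Pure Appl. Math.} 61 (2008), 816--847.
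\bibitem{LPV} P.-L. Lions, G. Papanicolaou and S. R. S. Varadhan, Homogenization of Hamilton--Jacobi equations, unpublished manuscript, 1986.
\bibitem{LS} P.-L. Lions and P. E. Souganidis, Homogenization of ``viscous'' Hamilton--Jacobi equations in stationary ergodic media, \emph{Comm. Partial Differential Equations} 30 (2005), 335--375.
\bibitem{RT} F. Rezakhanlou and J. E. Tarver, Homogenization for stochastic Hamilton--Jacobi equations, \emph{Arch. Ration. Mech. Anal.} 151 (2000), 277--309.
\bibitem{Sch} R. W. Schwab, Stochastic homogenization of Hamilton--Jacobi equations in stationary ergodic spatio-temporal media, \emph{Indiana Univ. Math. J.} 58 (2009), 537--581.
\bibitem{Sou} P. E. Souganidis, Stochastic homogenization of Hamilton--Jacobi equations and some applications, \emph{Asymptot. Anal.} 20 (1999), 1--11.
\bibitem{Szn} A.-S. Sznitman, Vacant set of random interlacements and percolation, \emph{Ann. of Math.} 171 (2010), 2039--2087.
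\bibitem{Tran} H. V. Tran, \emph{Hamilton--Jacobi Equations: Theory and Applications}, Grad. Stud. Math. 213, Amer. Math. Soc., 2021.
\bibitem{VB} A. Van-Brunt, Stochastic homogenization of deterministic control problems, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), article 68. Assumptions are numbered as in arXiv:1806.07563.
\bibitem{Zil} B. Ziliotto, Stochastic homogenization of nonconvex Hamilton--Jacobi equations: a counterexample, \emph{Comm. Pure Appl. Math.} 70 (2017), 1798--1809.
\end{thebibliography}

\end{document}
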